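# Existence, Size, and Regularity of the Perfectly Screened Region in Multidimensional Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under multidimensional screening, a purchase reveals the buyer's type only if she is neither excluded nor bunched. I ask how many such buyers there are. In the Rochet–Choné model, with a positive $C^1$ density on a compact convex type space and a smooth, strongly convex cost, their share is always positive. If the density is log-concave, the share is at least $1/e$, whatever the dimension, the cost, and the outside option. The bound also holds product by product, relative to efficient sales. The constant is best possible in every dimension when a convex constraint on feasible products is allowed. If the gradient of the density and the Hessian of the cost are Hölder continuous, the same bounds hold for an open set of types, on whose products the tariff is twice continuously differentiable with a nonsingular Hessian. Consequently, an analytic type density with known support is identified without assumptions on equilibrium outcomes. For polynomial exponential families, with a known tariff and a log-concave true density, the efficiency lost by discarding the other consumers is bounded independently of the dimension.

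## 1 Introduction

This paper studies the set of consumers whom a multiproduct monopolist screens perfectly. In the model of Rochet and Choné (1998), a seller posts a tariff for products with $J$ continuous attributes, and each consumer privately knows her $J$ marginal valuations. Some consumers take the outside option, and some share a product with other types. The rest, if there are any, choose a product that nobody else chooses.

The empirical method of Aryal and Zincenko (2014; henceforth AZ) rests on this last group. They recover its types from marginal prices and extrapolate the density to everyone else. To do so, they assume that the group contains an open set, and that the tariff is smooth with a nonsingular Hessian on the corresponding products. These are conditions on the solution of a problem that can rarely be solved. Since bunching is robust in several dimensions, one may worry that the group is empty, or that it becomes negligible as $J$ grows.

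I show that under the primitive assumptions of AZ it is never empty, and that for log-concave densities it contains at least $1/e\approx 36.8\%$ of the population. The argument has three steps.

First, consider a small discount on a product that is efficient for some interior type. Such a discount is unprofitable only if the tariff is sufficiently curved in every direction. It follows that almost every efficient product is bought by exactly one type.

Second, the curvature bound is a bound on a trace, which gives a bound on a determinant. This compares the density of sales under monopoly with the density of efficient sales (Theorem 1). The resulting constants are sharp in a model that allows constraints on feasible products (Theorem 2).

Third, under Hölder conditions on the primitives, I show that one point of nondegenerate curvature forces smoothness in a whole neighborhood (Theorem 3). Thus small bunches cannot accumulate at such a point.

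Several earlier results are related. In one dimension, Mussa and Rosen (1978) show that the monopolist widens the efficient quality range, and a monotone hazard rate gives a probability of sale of at least $1/e$ (e.g., Hartline, Mirrokni, and Sundararajan, 2008). In several dimensions, Armstrong (1996) gives conditions under which exclusion has positive probability, and O'Brien (2026) shows that this probability vanishes as demand grows.

The closest work is McCann, Rankin, and Zhang (2024). For uniform types and quadratic cost, they prove that the unbunched interior types form an open set on which the solution is smooth, and that distortion at the boundary never points inward. They also describe $C^{1,1}$ solutions on squares. Theorem 3 treats general densities and costs. I know of no earlier general lower bound on the perfectly screened share, even in the uniform-quadratic case.

The proofs borrow the following ideas.

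- The discount is the perturbation of Caffarelli and Lions, presented in McCann, Rankin, and Zhang (2025). Chen, Figalli, and Zhang (2026, Eq. 2.4) record its boundary term. I use the fact that this term has a sign when the product is efficient.
- The passage from trace to determinant follows the proofs of isoperimetric inequalities by Cabré (2008) and Cabré, Ros-Oton, and Serra (2016).
- Theorem 3 starts from a point of twice differentiability, as in De Philippis and Figalli (2015), and iterates as in Caffarelli (1989). It uses a form of the sweeping condition of Rochet and Choné, together with the convexity of second derivatives along a bunch. Both also enter the analysis of McCann, Rankin, and Zhang (2024).

No regularity up to the boundary of the type space is used. This matters because the published argument for continuity of the allocation at the boundary has a gap (Chen, Figalli, and Zhang, 2026; McCann, Rankin, and Zhang, 2024, Remark 1.9).

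**Notations.** I write $\nabla\psi$, $\mathcal H\psi$, and $\partial\psi$ for the gradient, Hessian, and subdifferential of a function $\psi$. The open ball is $B(x,r)$, the Lebesgue measure of a set $A$ is $|A|$, and $x_+=\max\{x,0\}$. Symmetric matrices are ordered as quadratic forms. The letters $c$ and $K$ denote positive constants that may change between lines.

**Concavity of a density.** A positive density $f$ is *$s$-concave* if $f^s/s$ is concave. For $s=0$ this means that $\log f$ is concave, and for $s=\infty$ that $f$ is constant.

## 2 The Model

A consumer of type $\theta\in\mathbb R^J$, $J\ge2$, values product $q$ at $\theta\cdot q$, and her utility is quasilinear in money. The outside option $q_0$ has price $p_0$ and gives type $t$ the utility $u_0(t)=t\cdot q_0-p_0$. The seller can make any product in a set $\mathscr Q$ at unit cost $C(q)$.

**Assumption 1.**

(a) The type space $\Theta$ is compact and convex, with nonempty interior $\Omega$. The density $f$ is positive and continuously differentiable on $\Theta$.

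(b) $C$ is twice continuously differentiable on $\mathbb R^J$, with $\lambda I\le\mathcal HC\le\Lambda I$ for some $0<\lambda\le\Lambda<\infty$. Moreover, $p_0\ge C(q_0)$.

(c) $\mathscr Q$ is closed and convex. It contains $q_0$ and the *efficient product line* $\mathscr E=\{q:\nabla C(q)\in\Omega\}$.

With $\mathscr Q=\mathbb R^J$, this covers Assumption 1 of AZ. Part (c) also permits restrictions such as nonnegative quantities.

Following Rochet and Choné, the seller chooses the indirect utility. She maximizes
$$\Pi(v)=\int_\Omega\big[t\cdot\nabla v-v-C(\nabla v)\big]f\,dt$$
over the set $\mathscr U$ of convex functions $v\in H^1(\Omega)$ with $v\ge u_0$ and $\nabla v\in\mathscr Q$ almost everywhere. There is a unique maximizer $u$. This is their Theorem 1′ when $\mathscr Q=\mathbb R^J$, and the direct method applies equally to the closed convex set $\mathscr U$. Differentiating $\Pi$ along segments gives
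$$\int_\Omega\big[h+(\nabla C(\nabla u)-t)\cdot\nabla h\big]f\,dt\ge0\qquad\text{whenever }u+h\in\mathscr U.\tag{1}$$

Extend $u$ to $\Theta$ by lower semicontinuity, and set $u=\infty$ outside $\Theta$. Its convex conjugate
$$p(q)=\max_{t\in\Theta}\{t\cdot q-u(t)\}$$
is finite on $\mathbb R^J$ and equals the tariff on the products that are sold. The set $\partial p(q)$ consists of the types for whom $q$ is a best choice at this tariff.

The observed choice and payment are $Q=\nabla u(\theta)$ and $P=p(Q)$. The efficient choice is $Q^*=(\nabla C)^{-1}(\theta)$. A type $t\in\Omega$ with product $q=\nabla u(t)$ is *perfectly screened* if $q\ne q_0$ and $\partial p(q)=\{t\}$.

Call $p$ *twice differentiable* at $q$, with gradient $t$ and Hessian $H$, if
$$p(q+z)=p(q)+t\cdot z+\tfrac12z\cdot Hz+o(|z|^2).$$
I use the following standard facts, which hold for convex functions in general. See Evans and Gariepy (1992, Chapter 6), McCann (1997, Appendix), and Federer (1969, 3.1.8 and 3.2.5).

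**Properties 1.**

(a) $p$ is twice differentiable on a Borel set of full measure. At each such point, every element of $\partial p(q+z)$ equals $t+Hz+o(|z|)$. The distributional Hessian of $p$ is $\mathcal Hp\,dq$ plus a positive semidefinite singular measure.

(b) If $H$ is positive definite, the conjugate $u$ is finite near $t$, so $t\in\Omega$. Moreover, $u$ is twice differentiable at $t$, with gradient $q$ and Hessian $H^{-1}$.

(c) On any Borel set $A$ of points as in (b), $\nabla p$ is injective and $\int_{\nabla p(A)}f\,dt=\int_Af(\nabla p)\det\mathcal Hp\,dq$.

**Definition 1.** A product $q\neq q_0$ is *regular* if $p$ is twice differentiable at $q$ with a positive definite Hessian. Let $\mathscr R$ be the set of regular products, and let $\mathscr S=\nabla p(\mathscr R)$.

Every type in $\mathscr S$ is perfectly screened, and $\theta=\nabla p(Q)$ whenever $Q\in\mathscr R$. The question is how large $\mathscr S$ is. The first lemma expresses the fact that selling $q$ at the price $p(q)-\varepsilon$ does not pay. Let $\vec n$ be the outward unit normal to $\Theta$.

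**Lemma 1.** *Suppose Assumption 1 holds. Let $q\in\mathscr Q$, $y=\nabla C(q)$, $\varepsilon>0$, and $h(t)=(t\cdot q-p(q)+\varepsilon-u(t))_+$. Then*
$$\int_\Omega\big(y-\nabla C(\nabla u)\big)\cdot\nabla h\,f+\int_{\partial\Theta}h\,f\,(t-y)\cdot\vec n\;\le\;\int_\Omega h\,b(t,y)\,f,\tag{2}$$
*where $b(t,y)=J+1+(t-y)\cdot\nabla\log f(t)$.*

If $q\in\mathscr E$, then $y\in\Omega$ and both terms on the left are nonnegative. Letting the discount vanish yields the next result.

**Lemma 2.** *Suppose Assumption 1 holds, and let $p$ be twice differentiable at $q$. If $\nabla C(q)\in\Omega$ or $\nabla p(q)\in\Omega$, then $\mathcal Hp(q)$ is positive definite and*
$$\operatorname{tr}\big[\mathcal HC(q)\,\mathcal Hp(q)^{-1}\big]\le b\big(\nabla p(q),\nabla C(q)\big).\tag{3}$$

All proofs are in the Appendix.

## 3 Identification

This section first measures the set of types that the data reveal, then describes its structure, and finally draws the consequences for identification. Define
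$$\rho(f)=\inf\left\{\frac{f(t)}{f(y)}\left(\frac J{b(t,y)}\right)^J:\ t,y\in\Omega,\ b(t,y)>0\right\}.$$
This number is positive under Assumption 1(a). It does not depend on the cost or the outside option.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Almost every product in $\mathscr E$ is regular. For every Borel set $A$,*
$$\Pr(Q\in A\cap\mathscr R)\ge\rho(f)\,\Pr(Q^*\in A).\tag{4}$$
*In particular, $\Pr(\theta\in\mathscr S)\ge\rho(f)>0$.*

*(b) Let $f$ be $s$-concave with $-1/(J+1)<s\le\infty$, and put $\kappa=s/(1+Js)\in(-1,1/J]$. Then*
$$\rho(f)\ge(1+\kappa)^{-1/\kappa}.$$
*The right side is $1/e$ for log-concave densities and $(J/(J+1))^J$ for uniform densities.*

*(c) The absolutely continuous part of the distribution of $Q$ is its restriction to $\mathscr R$.*

Under log-concavity, then, the monopolist sells at least $1/e$ of the efficient quantity of every set of products, counting only her perfectly screened buyers. The constants in (b) are those that Grünbaum (1960) and Caplin and Nalebuff (1991) obtain for a different quantity, the mass of a half-space through the mean.

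**Example 3.1** (from Wilson, 1993). Let types be uniform on the quarter disk, with $C(q)=|q|^2/2$, $q_0=0$, and $p_0=0$. This is the Monte Carlo design of AZ. Here $Q=\frac12(3-|\theta|^{-2})_+\theta$. The ratio of the monopoly density of sales to the efficient density is $4/(9-|\theta|^{-4})$, and Theorem 1 guarantees $4/9$.

**Example 3.2** (from Rochet and Choné, 1998). Let types be uniform on $[a,a+1]^2$, with the same cost and outside option. No closed form is known for the free boundary. For every $a\ge0$, Theorem 1 shows that at least $4/9$ of consumers are perfectly screened.

The constants cannot be raised under Assumption 1.

**Theorem 2.** *Fix $J\ge2$, $s$ and $\kappa$ as in Theorem 1(b), and $\varepsilon>0$. There is an economy satisfying Assumption 1, with $f$ $s$-concave, $C(q)=|q|^2/2$, and $\mathscr Q$ a convex cone, in which the perfectly screened share is less than $(1+\kappa)^{-1/\kappa}+\varepsilon$.*

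Theorem 1 does not rule out that $\mathscr S$ has empty interior, whereas the method of AZ needs an open set. A mild condition on the primitives supplies one.

**Assumption 2.** $\nabla f$ and $\mathcal HC$ are locally Hölder continuous, with exponent $\beta\in(0,1)$.

**Theorem 3.** *Under Assumptions 1 and 2, the sets $\mathscr R$ and $\mathscr S$ are open, and $p$ is twice continuously differentiable on $\mathscr R$. The map $\nabla p:\mathscr R\to\mathscr S$ is a $C^1$ diffeomorphism. The Euler–Lagrange equation*
$$\operatorname{tr}\big[\mathcal HC(\nabla u)\,\mathcal Hu\big]=b\big(t,\nabla C(\nabla u)\big)$$
*holds at every $t\in\mathscr S$.*

The identification result itself needs neither Assumption 2 nor concavity of $f$.

**Corollary 1.** *Suppose Assumption 1 holds, and that $\Theta$ and $q_0$ are known. The distribution of $(Q,P)$ identifies $\mathscr R$ and $\mathscr S$, and it identifies $f$ almost everywhere on $\mathscr S$. Among densities that are real analytic on $\Omega$, it identifies $f$ on all of $\Theta$.*

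### 3.1 Discussion

**High-level assumptions.** AZ reach the last conclusion of Corollary 1 under their Assumption 2, which restricts equilibrium outcomes. Theorems 1 and 3 derive from primitives what their density estimator needs: a nonempty open set of perfectly screened types, together with a smooth and nondegenerate tariff. I do not claim that every perfectly screened type lies in $\mathscr S$. Nor do I verify the rank conditions that AZ use to recover costs.

**A testable restriction.** By Theorem 1(c), the share $\Pr(\theta\in\mathscr S)$ can be read from the distribution of choices, without prices. If less than $1/e$ of that distribution is absolutely continuous, the model with log-concave types is rejected for every admissible cost. The restriction remains valid if only buyers are observed, because dropping the excluded consumers can only raise the share.

**Scope of sharpness.** The economies in Theorem 2 use the constraint $\mathscr Q$. I do not know whether the bound on the share can be improved when $\mathscr Q=\mathbb R^J$.

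## 4 Estimation

Consider an i.i.d. sample $(Q_i,P_i)$, $i=1,\dots,n$. As in Section 4 of AZ, suppose that $\Theta$ and the tariff are known, so that $\mathscr R$ and $\mathscr S$ are known too. Take their exponential family
$$f(t;\gamma)\propto\exp\{\gamma\cdot m(t)\},\qquad t\in\Theta,$$
where $m$ is a vector of distinct nonconstant monomials of degree at most $k$. The parameter set $\Gamma$ is compact and convex. The conditional maximum likelihood estimator of AZ, applied on $\mathscr S$, is
$$\hat\gamma\in\arg\max_{\gamma\in\Gamma}\sum_{i:\,Q_i\in\mathscr R}\Big[\gamma\cdot m(\nabla p(Q_i))-\log\int_{\mathscr S}e^{\gamma\cdot m(t)}dt\Big].$$

Let $\Sigma=\Pr(\theta\in\mathscr S)\operatorname{Var}[m(\theta)\mid\theta\in\mathscr S]$ and $\Sigma_*=\operatorname{Var}[m(\theta)]$. Maximum likelihood with every type observed would have asymptotic variance $\Sigma_*^{-1}$.

**Theorem 4.** *Suppose Assumption 1 holds and $f=f(\cdot\,;\gamma_0)$ with $\gamma_0\in\operatorname{int}\Gamma$. Then $\Sigma$ is nonsingular and $\sqrt n(\hat\gamma-\gamma_0)\overset d\to N(0,\Sigma^{-1})$. If $f$ is log-concave, then*
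$$\Sigma^{-1}\le(K_*k)^{2k}\,\Sigma_*^{-1},$$
*where $K_*$ is an absolute constant.*

The factor is not meant to be numerically tight. Its interest is that it is the same for every dimension, cost, and outside option. The passage from a bound on mass to a bound on information is familiar in truncated statistics (Daskalakis, Gouleakis, Tzamos, and Zampetakis, 2018; Lee, Wibisono, and Zampetakis, 2023). There the mass of the observed region is assumed to be bounded below. Here that bound follows from profit maximization.

## 5 Conclusion

In the Rochet–Choné model, some consumers always reveal their types, and under log-concavity at least $1/e$ of them do. With Hölder conditions on the primitives, this mass lies in an open region where the classical first-order conditions hold. Two extensions remain open: the best constant for the share when products are unconstrained, and type distributions whose density vanishes at the boundary or has unbounded support.

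## Appendix: Proofs

**Proof of Lemma 1.** The function $u+h$ is the maximum of $u$ and an affine function with slope $q\in\mathscr Q$, so it belongs to $\mathscr U$. In (1), write $\nabla C(\nabla u)-t=(\nabla C(\nabla u)-y)+(y-t)$. The divergence theorem gives
$$\int_\Omega(y-t)\cdot\nabla h\,f=\int_\Omega h\,\big[Jf+(t-y)\cdot\nabla f\big]-\int_{\partial\Theta}h\,f\,(t-y)\cdot\vec n,$$
and (2) follows. ∎

**Proof of Lemma 2.** Put $t_0=\nabla p(q)$, $y=\nabla C(q)$, $H=\mathcal Hp(q)$, and $G=\mathcal HC(q)$. Subgradients of $u$ at interior points are convex combinations of limits of gradients, so $\partial u(\Omega)\subset\mathscr Q$. Hence $q\in\mathscr Q$ under either hypothesis.

The function $w(t)=u(t)-t\cdot q+p(q)$ is convex, lower semicontinuous, and nonnegative. It vanishes exactly at $t_0$. Let
$$h=(\varepsilon-w)_+,\qquad A_\varepsilon=\{t\in\Omega:w(t)<\varepsilon\},\qquad I_\varepsilon=\int_\Omega h.$$
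By convexity, $A_\varepsilon$ is open and nonempty, and $w<\varepsilon/2$ on $(t_0+A_\varepsilon)/2$. Therefore
$$I_\varepsilon\ge2^{-J-1}\varepsilon\,|A_\varepsilon|>0.\tag{A.1}$$

On $A_\varepsilon$ we have $\nabla h=q-\nabla u$, so $(y-\nabla C(\nabla u))\cdot\nabla h\ge\lambda|\nabla h|^2$. If $y\in\Omega$, then $(t-y)\cdot\vec n\ge\operatorname{dist}(y,\partial\Theta)>0$ on $\partial\Theta$. If $t_0\in\Omega$, then $h$ vanishes near $\partial\Theta$ for small $\varepsilon$. In both cases, (2) gives for small $\varepsilon$
$$\int_\Omega|\nabla h|^2+\int_{\partial\Theta}h\le KI_\varepsilon.\tag{A.2}$$

*Nonsingularity.* Suppose $H\xi=0$ for a unit vector $\xi$. For $t\in A_\varepsilon$ and any $z$,
$$p(q+z)\ge t\cdot(q+z)-u(t)>p(q)+t\cdot z-\varepsilon.$$
Taking $z=\pm M\sqrt\varepsilon\,\xi$ gives $M\sqrt\varepsilon\,|\xi\cdot(t-t_0)|\le\varepsilon+o(\varepsilon)$ for each fixed $M$. Hence
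$$\ell_\varepsilon:=\sup_{t\in A_\varepsilon}|\xi\cdot(t-t_0)|=o(\sqrt\varepsilon).$$
The vector field $(\xi\cdot(t-t_0))\,\xi$ has divergence one. Integrate it by parts against $h$, and then use the Cauchy–Schwarz inequality, (A.2), and (A.1):
$$I_\varepsilon\le\ell_\varepsilon\Big(\int_{\partial\Theta}h+\int_\Omega|\nabla h|\Big)\le\ell_\varepsilon\Big(KI_\varepsilon+\sqrt{K|A_\varepsilon|I_\varepsilon}\Big)\le K\ell_\varepsilon\big(1+\varepsilon^{-1/2}\big)I_\varepsilon.$$
This is impossible for small $\varepsilon$. Thus $H$ is positive definite.

*The trace bound.* By Properties 1(a) and 1(b), $t_0\in\Omega$ and
$$w(t_0+x)=\tfrac12x\cdot H^{-1}x+o(|x|^2),\qquad\nabla w(t_0+x)=H^{-1}x+o(|x|).$$
By convexity, $A_\varepsilon\subset B(t_0,K\sqrt\varepsilon)$ for small $\varepsilon$. Substitute $t=t_0+\sqrt\varepsilon z$, and let $h_0(z)=(1-\frac12z\cdot H^{-1}z)_+$. Then $h/\varepsilon\to h_0$ and $\nabla h/\sqrt\varepsilon\to\nabla h_0$, boundedly and almost everywhere. Dividing (2) by $\varepsilon^{1+J/2}f(t_0)$ and passing to the limit yields
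$$\int G\nabla h_0\cdot\nabla h_0\le b(t_0,y)\int h_0.$$
The left side equals $-\int GH^{-1}z\cdot\nabla h_0=\operatorname{tr}(GH^{-1})\int h_0$. This proves (3). ∎

**Proof of Theorem 1.** (a) Lemma 2 and Properties 1(a) give $|\mathscr E\setminus\mathscr R|=0$. By Properties 1(c), the distribution of $Q$ on $\mathscr R$ has density $f(\nabla p)\det\mathcal Hp$. The distribution of $Q^*$ is carried by $\mathscr E$ and has density $f(\nabla C)\det\mathcal HC$.

Fix $q\in\mathscr E\cap\mathscr R$, and write $t=\nabla p(q)$, $y=\nabla C(q)$, $H=\mathcal Hp(q)$, and $G=\mathcal HC(q)$. The matrix $GH^{-1}$ has positive eigenvalues. By (3) and the arithmetic–geometric mean inequality, $b(t,y)>0$ and
$$\frac{\det G}{\det H}\le\Big(\frac{b(t,y)}J\Big)^J.$$
Hence $f(t)\det H\ge\rho(f)f(y)\det G$. Integrating over $A\cap\mathscr E\cap\mathscr R$ gives (4).

(b) If $s=\infty$, then $b=J+1$ and the claim is immediate. Otherwise, take $t,y$ with $b(t,y)>0$, and let $a=(t-y)\cdot\nabla\log f(t)>-(J+1)$. The tangent inequality for $f^s/s$ at $t$ gives
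$$f(y)/f(t)\le(1-sa)^{1/s},$$
where the right side means $e^{-a}$ if $s=0$. Here $1-sa>0$. For $s>0$ this follows from the tangent inequality, and for $s<0$ from $s>-1/(J+1)$.

It remains to maximize
$$(1-sa)^{1/s}\Big(\frac{J+1+a}J\Big)^J$$
over $a$. Its logarithmic derivative has the sign of $-1-(1+Js)a$, so the maximum is at $a=-1/(1+Js)$. At that point both $1-sa$ and $(J+1+a)/J$ equal $1+\kappa$. The maximum is therefore $(1+\kappa)^{1/s+J}=(1+\kappa)^{1/\kappa}$, or $e$ if $s=0$.

(c) Let $N$ be the null set consisting of $q_0$ and the points where $p$ is not twice differentiable. If $\theta\in\Omega$ and $Q\notin N$, then $\nabla p(Q)=\theta\in\Omega$, so $Q\in\mathscr R$ by Lemma 2. Thus the distribution of $Q$ outside $\mathscr R$ is carried by $N$. On $\mathscr R$ it has a density, as shown in (a). ∎

**Proof of Theorem 2.** Let $\Phi(x)=(1-\kappa x)^{1/\kappa}$, or $e^{-x}$ if $\kappa=0$. This is a survival function on $[0,\bar x)$, where $\bar x=1/\kappa$ if $\kappa>0$ and $\bar x=\infty$ otherwise. Put $g=-\Phi'$ and fix $0<x_0<1/(1+\kappa)$. Choose $L\in(x_0,\bar x)$ so close to $\bar x$ that
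$$\psi(x):=x-\frac{\Phi(x)-\Phi(L)}{g(x)}=(1+\kappa)x-1+\frac{\Phi(L)}{g(x)}\le-c<0\quad\text{on }[0,x_0].$$

Write vectors as $(t_1,t')$ with $t'\in\mathbb R^{J-1}$. For small $\eta>0$, let
$$\theta=\big(X,\ \eta^2(1-\kappa X)\,\omega\big).$$
Here $X$ has density proportional to $g$ on $[\eta,L]$, and $\omega$ is independent of $X$ and uniform on the unit ball of $\mathbb R^{J-1}$. The support $\Theta$ is convex. The density $f$ is proportional to $(1-\kappa t_1)^{1/\kappa-J}$, or to $e^{-t_1}$ if $\kappa=0$, so it is $s$-concave.

Take $C(q)=|q|^2/2$, $q_0=0$, $p_0=0$, and $\mathscr Q=\{q:|q'|\le2\eta q_1\}$. On $\Theta$ we have $|t'|\le\eta^2(1+t_1)\le2\eta t_1$. Hence $\mathscr E=\Omega\subset\mathscr Q$, and Assumption 1 holds.

Since $\partial u(\Omega)\subset\mathscr Q$, the function $u$ is nondecreasing in every direction $d$ with $d_1\ge2\eta|d'|$. Let $\sigma=\inf\{u(t):t\in\Omega,\ t_1=x_0\}\ge0$. For small $\eta$, monotonicity gives
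$$u\le\sigma\ \text{ on }\Omega\cap\{t_1\le x_0-\eta\},\qquad u\ge\sigma\ \text{ on }\Omega\cap\{t_1\ge x_0\}.$$

Put $z=\min\{u,\sigma\}$. Then $u-z=(u-\sigma)_+\in\mathscr U$, and so
$$0\le\Pi(u)-\Pi(u-z)=\mathbb E\big[\theta\cdot\nabla z-z-C(\nabla z)\big].$$
Let $z_0(\omega)\ge0$ be the limit of $z$ as $X\downarrow\eta$ with $\omega$ fixed. Integration by parts in $X$ gives
$$\mathbb E[z]=\mathbb E[z_0]+\mathbb E\big[(X-\psi(X))\,(1,-\kappa\eta^2\omega)\cdot\nabla z\big].$$
Since $\nabla z\in\mathscr Q$ and $C\ge0$, it follows that
$$0\le\mathbb E\big[(\psi(X)+K\eta^3)\,\partial z/\partial t_1\big]-\mathbb E[z_0],$$
with $K$ independent of $\eta$. The derivative $\partial z/\partial t_1$ is nonnegative, and it vanishes where $t_1>x_0$. When $K\eta^3<c$, the inequality therefore forces $\nabla z=0$ and $z_0=0$. Thus $z=0$ and $\sigma=0$.

All interior types with $t_1<x_0-\eta$ are therefore excluded, and the perfectly screened share is at most $\Phi(x_0-\eta)/\Phi(\eta)$. As $\eta\downarrow0$ this tends to $\Phi(x_0)$. As $x_0\uparrow1/(1+\kappa)$, $\Phi(x_0)$ tends to $(1+\kappa)^{-1/\kappa}$. ∎

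**Proof of Theorem 3.** Fix $\bar q\in\mathscr R$, and put $\bar t=\nabla p(\bar q)$ and $\bar A=\mathcal Hp(\bar q)^{-1}$. Constants may depend on the primitives and on $\bar q$. The proof has five steps.

*Step 1: the allocation is Lipschitz near $\bar t$.* Subdifferentials are upper semicontinuous. Hence there is an open ball $\mathscr B$ around $\bar q$ with $q_0\notin\mathscr B$ and $\partial p(\mathscr B)\subset\Omega$. In particular, $\mathscr B\subset\mathscr Q$. There is also an open ball $U$ around $\bar t$, with closure in $\Omega$, such that $\partial u(U)\subset\mathscr B$.

By Lemma 2, $\mathcal Hp\ge cI$ almost everywhere on $\mathscr B$. By Properties 1(a), $p$ is strongly convex on $\mathscr B$. Strong monotonicity of $\partial p$ then shows that $u$ is differentiable on $U$, with a Lipschitz gradient. Moreover, $u>u_0$ on $U$, since $q_0$ would be a subgradient at any point of contact.

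Define the bounded function
$$\alpha(t)=b\big(t,\nabla C(\nabla u)\big)-\operatorname{tr}\big[\mathcal HC(\nabla u)\,\mathcal Hu\big]$$
almost everywhere on $U$. Integrating (1) by parts gives
$$\int_Uh\,\alpha f\ge0\tag{A.3}$$
for every Lipschitz $h$ with compact support in $U$ such that $u+h\in\mathscr U$.

*Step 2: a sweeping inequality.* Let $\mathscr D\subset\mathscr B$ be compact, with $\partial p(\mathscr D)\subset U$. Let $\Psi(t,q)$ be continuous on $\mathbb R^J\times\mathbb R^J$, convex in $t$, and zero for $q\notin\mathscr D$. I claim that
$$\int_U\Psi(t,\nabla u(t))\,\alpha(t)f(t)\,dt\ge0.\tag{A.4}$$

For $\tau>0$ and $t\in\Omega$, set
$$u_\tau(t)=\max_q\{t\cdot q-p(q)+\tau\Psi(t,q)\}.$$
The maximum is attained because $t$ is interior. The function $u_\tau$ is convex, and $|u_\tau-u|\le K\tau$.

Let $V\subset U$ be a compact neighborhood of the compact set $\partial p(\mathscr D)$. The lower semicontinuous function $u(t)+p(q)-t\cdot q$ is positive on the compact set $(\Theta\setminus\operatorname{int}V)\times\mathscr D$, so it is bounded away from zero there. Thus, for small $\tau$, $u_\tau=u$ outside $V$. Since $u>u_0$ on $V$, also $u_\tau\ge u_0$ for small $\tau$.

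To check feasibility, let $u_\tau$ be differentiable at $t$, and let $q$ be a maximizer. If $q\in\mathscr D$, then $\nabla u_\tau(t)=q+O(\tau)\in\mathscr B$. If $q\notin\mathscr D$, then $\nabla u_\tau(t)=q$. In that case $q$ is a local, hence global, maximizer of the concave function $t\cdot q-p(q)$, so $q\in\partial u(t)\subset\mathscr Q$. Hence $u_\tau\in\mathscr U$.

For $t\in U$, any maximizers $q_\tau$ converge to $\nabla u(t)$ as $\tau\downarrow0$, and
$$\Psi(t,\nabla u(t))\le\frac{u_\tau(t)-u(t)}\tau\le\Psi(t,q_\tau).$$
Apply (A.3) to $h=u_\tau-u$ and divide by $\tau$. Dominated convergence gives (A.4).

*Step 3: closeness to a quadratic gives an approximate equation.* Consider balls $B(x,r)$ contained in the ball concentric with $U$ and of half its radius. Call such a ball *$\delta$-flat* if there is a quadratic polynomial $W$ with
$$\bar A/2\le\mathcal HW\le2\bar A,\qquad|u-W|\le\delta r^2\ \text{ on }B(x,r).$$
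Put $G=\mathcal HC(\nabla u(x))$, $b_0=b(x,\nabla C(\nabla u(x)))$, and $d(t)=\operatorname{tr}[G\,\mathcal Hu(t)]-b_0$. I claim that there are $\delta_0,c_1\in(0,1)$ such that every $\delta$-flat ball with $\delta\le\delta_0$ satisfies
$$\int_{B(x,c_1r)}d^2\le Kr^{J+2\beta}.\tag{A.5}$$

For a unit vector $\xi$ and $\varrho=\sqrt\delta\,r$, convexity gives
$$\varrho\,\nabla u(x)\cdot\xi\le u(x+\varrho\xi)-u(x)\le\varrho\,\nabla W(x)\cdot\xi+K\delta r^2.$$
Hence $|\nabla u(x)-\nabla W(x)|\le K\sqrt\delta\,r$. If $\delta_0$ is small, there is therefore a constant $c_2>0$ such that
$$u(t)-u(x)-\nabla u(x)\cdot(t-x)\ge2c_2r^2\qquad\text{when }|t-x|=r.$$
Let $\mathscr D$ be the closed ball of radius $c_2r$ around $\nabla u(x)$. For $q\in\mathscr D$, the convex function $u(t)-q\cdot t$ is larger on the sphere $|t-x|=r$ than at $x$. Thus $\partial p(\mathscr D)\subset B(x,r)$, and consequently $\mathscr D\subset\mathscr B$.

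Take a continuous function $\varphi$ with values in $[0,1]$, supported in $\mathscr D$ and equal to one on the concentric ball of half the radius. Then $\varphi(\nabla u)$ vanishes outside $B(x,r)$. Since $\nabla u$ is Lipschitz, it equals one on $B(x,c_1r)$ for a suitable constant $c_1$.

Write $G=\sum_{j=1}^Jg_jg_j^\top$. The function $\tilde u(t)=\sup_{q\in\mathscr B}\{t\cdot q-p(q)\}$ is finite and convex on $\mathbb R^J$, and it agrees with $u$ on $U$. For $\sigma>0$, the function
$$\Psi_\sigma(t,q)=\varphi(q)\Big\{\sigma^{-2}\sum_{j=1}^J\big[\tilde u(t+\sigma g_j)+\tilde u(t-\sigma g_j)-2\big(t\cdot q-p(q)\big)\big]-b_0\Big\}$$
is convex in $t$, so (A.4) applies to it. At $q=\nabla u(t)$ we have $t\cdot q-p(q)=u(t)$, and each square bracket is a second difference of $u$. As $\sigma\downarrow0$, therefore, $\Psi_\sigma(t,\nabla u(t))\to\varphi(\nabla u)\,d$, boundedly and almost everywhere. Hence
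$$\int\varphi(\nabla u)\,d\,\alpha f\ge0.$$
By Assumption 2 and Step 1, $|\alpha+d|\le Kr^\beta$ on $B(x,r)$. It follows that
$$\int\varphi(\nabla u)\,d^2f\le Kr^\beta\int\varphi(\nabla u)\,|d|\,f.$$
The Cauchy–Schwarz inequality gives (A.5).

*Step 4: flatness improves.* Keep a $\delta$-flat ball with $\delta\le\delta_0$, and put $\nu=2\beta/J$. Since $d$ is bounded and $J\ge2$, (A.5) gives $\|d\|_{L^J(B(x,c_1r))}\le Kr^{1+\nu}$.

Let $v$ solve $\operatorname{tr}[G\,\mathcal Hv]=b_0$ in $B(x,c_1r)$, with $v=u$ on the boundary. Apply the Alexandrov–Bakelman–Pucci estimate (Gilbarg and Trudinger, 2001, Theorem 9.1) to $\pm(u-v)$, which is continuous up to the boundary and locally in $W^{2,J}$. This gives
$$\sup_{B(x,c_1r)}|u-v|\le Kr\,\|d\|_{L^J(B(x,c_1r))}\le Kr^{2+\nu}.$$
In particular, $|v-W|\le K(\delta+r^\nu)r^2$.

The function $\operatorname{tr}[G\,\mathcal H(v-W)]$ is constant. After a linear change of variables, the first derivatives of $v-W$ are therefore harmonic, and they equal their own radial mollifications. Moving the derivatives onto the mollifier shows that the derivatives of $v-W$ of order $j=2,3$ are at most $K(\delta+r^\nu)r^{2-j}$ on $B(x,c_1r/2)$.

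Let $W'$ be the second-order Taylor polynomial of $v$ at $x$. For some constant $K_1\ge1$ and every $\mu<c_1/2$,
$$\|\mathcal HW'-\mathcal HW\|\le K_1(\delta+r^\nu),\qquad\sup_{B(x,\mu r)}|u-W'|\le K_1\big[(\delta+r^\nu)\mu^3+r^\nu\big]r^2.$$
Fix such a $\mu$ with $K_1\mu\le1/8$ and $\mu^\nu\le1/2$, and set $\zeta=\mu^2/(4K_1)$. If $r^\nu\le\zeta\delta$, then
$$\|\mathcal HW'-\mathcal HW\|\le2K_1\delta,\qquad\sup_{B(x,\mu r)}|u-W'|\le\frac\delta2(\mu r)^2,\qquad(\mu r)^\nu\le\zeta\,\frac\delta2.\tag{A.6}$$

*Step 5: iteration.* Fix $\delta\le\delta_0$ with $4K_1\delta I\le\bar A/2$. By Properties 1(b), $u$ has a second-order Taylor polynomial $\bar W$ at $\bar t$, with Hessian $\bar A$. Choose $r$ so small that $r^\nu\le\zeta\delta$, the ball $B(\bar t,4r)$ lies in $U$, and $|u-\bar W|\le\delta r^2$ on $B(\bar t,2r)$.

For every $x\in B(\bar t,r)$, apply (A.6) repeatedly, starting from $\bar W$. The Hessians move by at most $4K_1\delta$ in total, so they remain between $\bar A/2$ and $2\bar A$. We obtain quadratic polynomials $W_{x,i}$ with
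$$|u-W_{x,i}|\le2^{-i}\delta\,(\mu^ir)^2\quad\text{on }B(x,\mu^ir),\qquad i=0,1,2,\dots$$
They converge to a quadratic polynomial $W_x$ that satisfies $|u(t)-W_x(t)|\le K|t-x|^{2+\beta'}$ on $B(x,r)$, uniformly in $x$. Here $\beta'=\log2/\log(1/\mu)\in(0,1)$. By Campanato's characterization of Hölder spaces, $u$ is of class $C^{2,\beta'}$ near $\bar t$, with $\mathcal Hu\ge\bar A/2$.

Thus $\nabla u$ is a $C^1$ diffeomorphism from a neighborhood of $\bar t$ onto a neighborhood of $\bar q$, and its inverse is $\nabla p$. These neighborhoods lie in $\mathscr S$ and $\mathscr R$. Injectivity on all of $\mathscr R$ is part of Properties 1(c). Finally, $u\pm h\in\mathscr U$ for every smooth $h$ that is supported near $\bar t$ and small in $C^2$. Hence (A.3) gives $\alpha=0$ near $\bar t$. ∎

**Proof of Corollary 1.** Each point $(q,\pi)$ in the support of $(Q,P)$ defines an affine minorant $t\cdot q-\pi$ of $u$. The supremum of these minorants equals $u$ almost everywhere on $\Omega$, and hence everywhere on $\Omega$ by continuity. The data therefore determine $u$, and with it $p$, $\mathscr R$, and $\mathscr S$.

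For Borel $A\subset\mathscr S$ we have $\Pr(\theta\in A)=\Pr(Q\in\nabla u(A))$. This determines $f$ almost everywhere on $\mathscr S$. By Theorem 1, $|\mathscr S|>0$. Two real analytic functions on the connected open set $\Omega$ that agree on a set of positive measure are equal, and continuity extends the equality to $\Theta$. ∎

**Proof of Theorem 4.** Conditional on $\theta\in\mathscr S$, the types follow an exponential family with the bounded sufficient statistic $m$. A nonconstant polynomial cannot be constant on a set of positive measure, and $|\mathscr S|>0$. Hence the population criterion is strictly concave and $\Sigma$ is positive definite. At $\gamma_0$, the score has mean zero and variance $\Sigma$, and the expected Hessian is $-\Sigma$. The criterion is smooth in $\gamma$, with bounded derivatives on $\Gamma$. Consistency and asymptotic normality follow from the standard results for extremum estimators (Newey and McFadden, 1994, Theorems 2.1 and 3.1).

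For the last claim, I use Theorem 8 of Carbery and Wright (2001). It gives an absolute constant $K_0$ such that, for every log-concave random vector $\theta$, every nonzero polynomial $\pi$ of degree at most $k$, and every $\tau>0$,
$$\Pr\Big(|\pi(\theta)|\le\tau\,\mathbb E[\pi(\theta)^2]^{1/2}\Big)\le K_0k\,\tau^{1/k}.$$
Fix $\xi\ne0$. Take $\pi=\xi\cdot m-\mathbb E[\xi\cdot m(\theta)\mid\theta\in\mathscr S]$ and $\tau=(2eK_0k)^{-k}$. The displayed probability is then at most $1/(2e)$, while $\Pr(\theta\in\mathscr S)\ge1/e$ by Theorem 1. Therefore
$$\xi^\top\Sigma\xi=\mathbb E\big[\pi(\theta)^2\,\mathbf 1\{\theta\in\mathscr S\}\big]\ge\frac{\tau^2}{2e}\,\mathbb E[\pi(\theta)^2]\ge\frac{\tau^2}{2e}\,\xi^\top\Sigma_*\xi.$$
Inverting gives the result with $K_*=(2e)^{3/2}K_0$. ∎
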